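# The Growth Constant of Truncated Gröbner Bases for Random 0/1 Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the program $maximize\{cx : Ax\le b,\ x\in\{0,1\}^n\}$ with a fixed number $d$ of rows. Let the entries of $A$ and $c$ be independent and uniform in $\{1,\dots,M\}$ with $M\ge 10^n$, and let every entry of $b$ be of larger order than $Mn^{1/3}$. We prove that, with probability tending to one, its truncated Gröbner basis has $\exp\big((3+o(1))(\frac34\zeta(3)\kappa_dn)^{1/3}\big)$ elements. The expected number of elements is much larger, namely $\exp\big((3+o(1))(\kappa_dn)^{1/3}\big)$. Here $\kappa_1=3$, and for $d\ge2$ the constant is given by an extremal problem for hyperplane sections of the $d$-cube. In particular $\kappa_2=\dots=\kappa_5=4$ and $\kappa_d=\sqrt{6d/\pi}+O(1)$. The proof shows that, in almost every basis element, all but a few columns cluster along equally spaced parallel subspaces of codimension two.

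**Key words:** integer programming, truncated Gröbner bases, test sets, random knapsack problems, sections of the cube.

## 1 Introduction

The programs considered here are the packing programs $maximize\{cx : Ax\le b,\ x\in\{0,1\}^n\}$, where $A=(a_1,\dots,a_n)\in\mathbb N^{d\times n}$, $b\in\mathbb N^d$ and $c\in\mathbb N^n$. We call the index $i$ an *item*, with *weight* $a_i$ and *profit* $c_i$. A *test set* for a family of programs is a set of vectors by which every non-optimal solution of every member can be improved. Conti and Traverso [6] solved integer programs by Gröbner bases of toric ideals, and Thomas and Weismantel [17] showed that all elements whose degree is not dominated by the right hand side can be dropped. For a packing program there remains the *truncated Gröbner basis* $T_c(b,\mathbf 1)$. It is the minimal test set for the programs obtained by lowering $b$ and deleting items. Algorithms that compute it appear in [14], [17] and [18].

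Section 3 of [17] lists the size of this basis for five instances with at most 20 variables, and the numbers range from 59 to 9395. In the worst case the size is exponential, even for $d=1$. We ask how large the basis of a random program is, and what its elements look like.

For $0\ne\theta\in\mathbb R^d_{\ge0}$, let $g_\theta$ be the upper semicontinuous density of $\theta\cdot a$, where $a$ is uniform in $[0,1]^d$. Put
$$H_d=\sup_{\theta,\,x}\ x\,g_\theta(x)=\sup_\theta\ g_\theta(1),\qquad \kappa_1=3,\qquad \kappa_d=\max\{4,\,2H_d\}\quad(d\ge2).$$
Fix $d$, take the entries of $A$ and $c$ independent and uniform in $\{1,\dots,M\}$ with $M\ge10^n$, and assume $\min_jb_j/(Mn^{1/3})\to\infty$. Our main result, Theorem 6.3, states that
$$\frac{\log|T_c(b,\mathbf 1)|}{n^{1/3}}\to3\big(\tfrac34\zeta(3)\kappa_d\big)^{1/3}\ \text{ in probability},\qquad \frac{\log\mathbb E\,|T_c(b,\mathbf 1)|}{n^{1/3}}\to3\kappa_d^{1/3}.$$
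Thus a second constraint raises the growth constant, the next three do not, and for large $d$ it is of order $d^{1/6}$.

We know of no published estimate for the size of the basis in this model. The closest work concerns a single random program: its integrality gap [9], [12], and the time needed to solve it [4], [8]. From [9] and [12] we take the idea of repairing a rounded solution by dense subset sums. Following the measure of the set covered by subset sums goes back to Lueker [13] (see [3] for the subset sum problem in higher dimension), and the subadditivity argument for almost periods goes back to [10]. Our plan, to classify and then count, resembles the treatment of zero-sum-free sets by Nguyen and Vu [15]. The number $\zeta(3)$ enters as it does for bipartite partitions [2].

Section 2 describes basis elements combinatorially and constructs three families of them. Section 3 disposes of degenerate elements, and Section 4 shows that each remaining large element is governed by a non-negative matrix with two rows. We optimize over these matrices in Section 5 and carry out the count in Section 6.

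Throughout, $d$ is fixed, $C$ denotes positive constants depending only on $d$, and $\|\cdot\|$ is the maximum norm. We write *w.h.p.* for "with probability tending to one as $n\to\infty$". A set as a subscript indicates summation, as in $a_X=\sum_{i\in X}a_i$.

## 2 Basis elements as exchanges

Introduce slack variables $s$ for the rows of $A$ and $r$ for the upper bounds. The monomials of degree $(b',\mathbf 1_U)$ are then $x^Xr^{U\setminus X}s^{b'-a_X}$, where $X\subseteq U$ and $a_X\le b'$. By Proposition 2.7 of [17], $T_c(b,\mathbf 1)$ is the part of the reduced Gröbner basis in degrees at most $(b,\mathbf 1)$. Hence it has one element for each non-optimal monomial of such a degree whose proper divisors are all optimal.

**Lemma 2.1** *Suppose that the sums $c_X$ are distinct. The elements of $T_c(b,\mathbf 1)$ correspond to the pairs $(S,S')$ of disjoint sets of items such that $b'=\max\{a_S,a_{S'}\}\le b$, and $S'$ is the only $X\subseteq S\cup S'$ with $a_X\le b'$ and $c_X>c_S$.*

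*Proof.* A non-optimal monomial is minimal if and only if it is coprime to every better monomial of the same degree. The monomials of $S$ and $X$ in degree $(b',\mathbf 1_U)$ are coprime if and only if $X=U\setminus S$ and $b'=\max\{a_S,a_X\}$. ■

For instance, if $a_i=c_i=2^i$ and $b$ is large, every nonempty $U$ gives an element with $S'=\{\max U\}$.

The conditions of Lemma 2.1 make sense for real data, and we denote the set of pairs satisfying them by $\mathcal T$. Until Theorem 6.3, probabilities refer to independent uniform points $(c_i,a_i)\in[0,1]^{d+1}$.

Put $y_i=(c_i,-a_i)$, a point of the cube $Q=[0,1]\times[-1,0]^d$. Coordinates are indicated by superscripts $0,\dots,d$, and $\Omega$ is the open positive orthant. An *exchange* is a pair $(S,S')$ of disjoint sets. Its *support* is $U=S\cup S'$, and its *signed vectors* are $z_i=y_i$ on $S'$ and $z_i=-y_i$ on $S$. For $I\subseteq U$, the set $X=S\triangle I$ satisfies $a_X\le b'$ and $c_X>c_S$ exactly when
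$$z_I^0>0\quad\text{and}\quad z_I^j\ge\min\{z_U^j,0\}\quad(j=1,\dots,d).\tag{1}$$
So an exchange with $b'\le b$ lies in $\mathcal T$ if and only if $I=U$ is the unique solution of (1).

**Lemma 2.2** *Every element of $\mathcal T$ has the following properties.*

*(i) $0<z_U^0\le1$.*

*(ii) If $\emptyset\ne I\subsetneq U$ and $x$ lies in the axis-parallel box with opposite corners $0$ and $z_U$, then $z_I-x\notin\pm\Omega$.*

*(iii) No signed sum $\sum_{i\in U}\pm y_i$ other than $z_U$ lies in $\Omega$.*

*Proof.* Removing one item from $S'$ leaves a feasible set of profit at most $c_S$, which gives (i). If $z_I-x\in\Omega$ then $I$ satisfies (1), and if $z_I-x\in-\Omega$ then $U\setminus I$ does. This is (ii). Taking $x=z_U/2$ gives (iii). ■

Let $F$ be a $2\times(d+1)$ matrix with rows $f_1,f_2$. If a vector $z$ carries an integer *label* $m$, its *defects* with respect to $F$ are
$$\alpha=m-f_1z,\qquad\beta=m+f_2z.$$
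The next lemma certifies a basis element by the split disjunction [7] "$m_I\le0$ or $m_I\ge1$".

**Lemma 2.3** *Let $F\ge0$. Suppose that an exchange with $b'\le b$ has labels with $m_U=1$ for which all defects are positive. Suppose also that $z_U^0>0$, that $f_2^0z_U^0<\min_i\beta_i$, and that for $j\ge1$ we have $z_U^j\ge0$ if $f_1^j>0$ and $z_U^j\le0$ if $f_2^j>0$. Then the exchange lies in $\mathcal T$.*

*Proof.* Let $I\subsetneq U$ satisfy (1), and put $J=U\setminus I$. Then $f_1z_I\ge0$, so $m_I\ge\alpha_I>0$ and $m_J\le0$. Hence $f_2z_J\ge\beta_J\ge\min_i\beta_i$. But (1) also gives $f_2z_J\le f_2^0z_U^0$, a contradiction. ■

**Example 2.4** A *type* consists of a sign and a label. Given a type, the defects of a random item have a density. We call its limit, as $(\alpha,\beta)\to0$ through positive values, the *intensity* of the type. Let $\epsilon>0$ be small and write $y=(c,-a)$.

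(a) For $d=1$ let $Fy=(1+\epsilon)(c,-a)$. The types $(+,1)$, $(-,-1)$ and $(-,0)$ each have intensity $(1+\epsilon)^{-2}$.

(b) For $d\ge2$ let $Fy=\big((1+2\epsilon)c-\epsilon a^2,\ \epsilon c-(1+2\epsilon)a^1\big)$. For $m\in\{0,1\}$ and each $a^2\in(0,1)$, the equation $Fy=(m,-m)$ has a solution with $c,a^1\in(0,1)$. So the types $(+,1)$, $(-,-1)$, $(+,0)$ and $(-,0)$ each have intensity $(1+2\epsilon)^{-2}$.

(c) Let $\theta\ge0$ have at least two positive entries, let $g_\theta(1)>0$, and put $Fy=((1+\epsilon)c,-\theta\cdot a)$. The types $(+,1)$ and $(-,-1)$ each have intensity $g_\theta(1)/(1+\epsilon)$.

For every $d$, one of these choices has total intensity arbitrarily close to $\kappa_d$.

## 3 Supports of small probability

For $y\in\mathbb R^{d+1}$ put $\bar y=(y^0-y^1,\dots,y^0-y^d)$, so that $\bar y_i\in[0,2]^d$. For a set $U$ of items let
$$\eta(U)=\min_\lambda\sum_{i\in U}|\lambda y_i|,$$
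where $\lambda$ ranges over the probability vectors in $\mathbb R^{d+1}$. Put $R_0=4d+2$ and $K=12d+12$. A set $P$ of items is *$\delta$-rich* if, for some $q_P\in\mathbb R^d$, every point of $q_P+[-R_0,R_0]^d$ is within $\delta$ of a signed sum $\sum_{i\in P}\pm\bar y_i$.

**Lemma 3.1** *Let $U$ support an element of $\mathcal T$, and let $\eta=\eta(U)$. Then $\eta\le9d$. If $0<\delta\le\min\{1,\eta/25\}$, then $U$ does not contain $K$ disjoint $\delta$-rich sets.*

*Proof.* Let $\lambda$ attain the minimum. By the minimax theorem there is a point $p=\sum s_iy_i\ge\eta\mathbf 1$ with all $|s_i|\le1$. Every coordinate of a vector $e$ is at least $\lambda e-2\|\bar e\|$.

Any coefficients $t_i\in[-1,1]$ can be replaced by signs so that the change $e$ in $\sum t_iy_i$ satisfies $\lambda e\ge0$ and $\|\bar e\|\le4d$. Indeed, maximize $\lambda\sum t_iy_i$ while keeping $\sum t_i\bar y_i$ fixed. At an optimal vertex at most $d$ coefficients differ from $\pm1$, and we round these to the sign of $\lambda y_i$. Applied to $p$, this gives a signed sum that is at least $(\eta-8d)\mathbf 1$. So $\eta\le8d+1$ by Lemma 2.2 (i) and (iii).

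Now suppose that there are $K$ disjoint rich sets. At least $12d+1$ of them satisfy $\sum_{i\in P}|\lambda y_i|\le\eta/12$, and we keep only these. Since $\delta<R_0$, the center $q_P$ lies in the convex hull of the signed sums of $P$. Hence
$$r_P:=q_P-\tfrac12\sum_{i\in P}s_i\bar y_i=\sum_{i\in P}\sigma_i\bar y_i\qquad\text{with }|\sigma_i|\le\tfrac32.$$
Twelve times in succession, remove from the list of vectors $r_P$ a basis of maximal volume for the span of those remaining. Some $r_{P_1}$ survives. By Cramer's rule its coefficients in each basis have absolute value at most one. Averaging gives $r_{P_1}=\sum_{P\ne P_1}u_Pr_P$ with $|u_P|\le1/12$.

Put $t_i=s_i/2-u_P\sigma_i$ for $i\in P\ne P_1$, and $t_i=s_i/2$ for the other items outside $P_1$. Then $\sum_{i\notin P_1}t_i\bar y_i=\bar p/2-q_{P_1}$. Round these coefficients as above, and use the richness of $P_1$ to choose its signs. We obtain two signed sums of the form $p/2+e$, one with $\bar e$ within $\delta$ of $2\delta\mathbf 1$ and one with $\bar e$ within $\delta$ of $-2\delta\mathbf 1$. In both cases $\lambda e\ge-\eta/8-\frac32\cdot\eta/12=-\eta/4$. So all coordinates of $e$ are at least $-\eta/4-6\delta>-\eta/2$. Two distinct signed sums then lie in $\Omega$, contrary to Lemma 2.2 (iii). ■

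Let $\mu$ be the probability measure on $\mathbb R^d$ with density $2^{-d}e^{-\|x\|_1}$. The *shadow* of a compact set in $\mathbb R^d$ is the largest $(d-1)$-volume of its $d$ coordinate projections. For $d=1$ a nonempty set has shadow one.

**Lemma 3.2** *Let $B\subseteq\mathbb R^d$ be a Borel set and $\Delta(u)=\mu(B\triangle(B+u))$. If $\Delta\le\nu$ on a compact set $D\subseteq[0,4]^d$ of positive volume and shadow at most $\omega$, then $\mu(B)(1-\mu(B))\le C\nu\omega/\mathrm{vol}(D)$.*

*Proof.* We have $\Delta(-u)\le e^{\|u\|_1}\Delta(u)$ and $\Delta(u+u')\le\Delta(u)+e^{\|u\|_1}\Delta(u')$. So $\Delta$ is subadditive up to a factor $C$ on sums whose partial sums stay in a fixed bounded set.

Put $\ell=\mathrm{vol}(D)/(2\omega)\le2$, and fix a unit coordinate vector $e_j$. Some line parallel to $e_j$ meets $D$ in length at least $\ell$. Subtracting the first point of the intersection, we get a compact set $X\subseteq[0,4]$ of length at least $\ell$, with $\Delta(\pm te_j)\le C\nu$ for $t\in X$. Let $h=\max X\ge\ell$.

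On a circle, the sum of two nonempty compact sets either is everything or has length at least the sum of their lengths [11]. Hence every residue modulo $h$ is a sum of $\lceil h/\ell\rceil$ elements of $X$. Add these one at a time, subtracting $h$ whenever the partial sum reaches $h$, and then add at most $1/h$ copies of $h$. This reaches any $t\in[0,1]$ in at most $C/\ell$ steps. As $j$ was arbitrary, $\Delta\le\nu':=C\nu/\ell$ on $[0,1]^d$.

Let $\phi$ be the indicator function of $B$, and let $\psi(x)=\int_{[0,1]^d}\phi(x-u)\,du$. Then $\psi$ is Lipschitz, $\int|\phi-\psi|\,d\mu\le\nu'$ and $\int|\partial_j\psi|\,d\mu\le2\nu'$. A Lipschitz function $v$ of one variable satisfies $\int|v(t)-v(0)|e^{-|t|}dt\le\int|v'(t)|e^{-|t|}dt$. Changing one coordinate at a time, we find $\iint|\psi(x)-\psi(x')|\,d\mu\,d\mu\le4d\nu'$. Therefore
$$2\mu(B)(1-\mu(B))=\iint|\phi(x)-\phi(x')|\,d\mu\,d\mu\le(4d+2)\nu'.\qquad■$$

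**Lemma 3.3** *Let $G\subseteq[0,2]^d$ be compact with shadow at most $\omega$, and let $0<\delta\le1$. The tuples $(\bar y_1,\dots,\bar y_k)\in G^k$ that do not contain $K$ disjoint $\delta$-rich sets have total volume at most $(C\omega\log(2/\delta))^k/k!$.*

*Proof.* For a bounded open set $B\ne\emptyset$ put $\varphi(B)=\max_x\mu(B+x)$ and $\Phi(B)=\log\frac{\varphi(B)}{1-\varphi(B)}$. For $u\in G$ let $B_u=(B+u)\cup(B-u)$. Then $\Phi(B_u)\ge\Phi(B)$. We claim that the compact set $D_x=\{u\in G:\Phi(B_u)\le\Phi(B)+x\}$ has volume at most $C\omega x$.

For $x\ge1$ this holds because $\mathrm{vol}(G)\le2\omega$. Let $x<1$, and translate $B$ so that $\mu(B)=\varphi(B)=:\varphi$. The set $B_u$ is a translate of both $B\cup(B+2u)$ and $B\cup(B-2u)$. So for $u\in D_x$,
$$\Delta(2u)\le C(\varphi(B_u)-\varphi)\le Cx\,\varphi(1-\varphi).$$
Lemma 3.2, applied to $2D_x$, proves the claim. It follows that $\int_Ge^{-t(\Phi(B_u)-\Phi(B))}du\le C\omega/t$ for all $t>0$.

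Start with the open $\delta/2$-neighborhood of the origin, and apply $B\mapsto B_u$ for $u=\bar y_1,\dots,\bar y_N$. The result is the $\delta/2$-neighborhood of the signed sums. Initially $\varphi\ge\delta^d/C$. If the $N$ items are not rich, then finally $1-\varphi\ge\delta^d/C$, so $\Phi$ has grown by at most $\Lambda=C\log(2/\delta)$. Taking $t=N/\Lambda$, we see that the non-rich $N$-tuples have volume at most $e^{t\Lambda}(C\omega/t)^N\le(C\omega\Lambda)^N/N!$.

Now scan a $k$-tuple in order, and cut whenever the current block becomes rich. If there are $j<K$ cuts, deleting the $j$ items that caused them leaves $j+1$ non-rich blocks. Summing over the block sizes gives the bound $\sum_{j<K}(2\omega)^j((j+1)C\omega\Lambda)^{k-j}/(k-j)!$, which has the required form. ■

**Definition 3.4** *Let $\varepsilon_0>0$. A set of $k$ items is degenerate if, after at most $\sqrt k$ of them are discarded, one of the following holds.*

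*(i) The $\bar y_i$ lie in a set of shadow at most $\varepsilon_0$ which is a union of cells of the subdivision of $[0,2]^d$ into $\lfloor k^{1/d}\rfloor^d$ equal closed cubes.*

*(ii) There are an integer $r\ge1$, integers $|m_i|\le r$, a number $|\tau|\le r$ and a vector $f$ with $\|f\|_1=1$ such that $\sum|fy_i-\tau m_i|\le\varepsilon_0/r^2$.*

**Proposition 3.5** *There are $C_0$ and $\varepsilon_0>0$, depending only on $d$, such that the expected number of elements of $\mathcal T$ whose support is degenerate or larger than $C_0n^{1/3}$ is at most $e^{3n^{1/3}}+n^{O(1)}$.*

*Proof.* Fix a set $U$ of $k$ items, with $k$ large. We use the volume-preserving coordinates $(c_i,\bar y_i)$, in which $fy_i=(f\mathbf 1)c_i-\sum_{j\ge1}f^j\bar y_i^{\,j}$. Almost surely $\eta(U)>0$. If $U$ is a support, then $t/2<\eta(U)\le t$ for some $t\le18d$ that is an integral power of two.

By Lemmas 3.1 and 3.3 with $\delta=t/(50d)$, the possible tuples $(\bar y_i)$ have volume at most
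$$V_1(t)=(C\log(C/t))^k/k!.$$
Given the $\bar y_i$, replace $\lambda$ by a point of a net of size $(Ck/t)^d$, at the price of doubling $t$. An $\ell_1$-ball of radius $x$ in $\mathbb R^k$ has volume $(2x)^k/k!$. So the possible tuples $(c_i)$ have volume at most
$$V_2(t)=C^kt^{k-d}/k!.$$
Since $\sum_tt^{(k-d)/2}\log^k(C/t)\le C^k$, the set $U$ is a support with probability at most $C^k/k!^2$.

In case (i) of Definition 3.4 there are at most $4^k$ choices for the cells and the discarded items. Let $k'\ge k-\sqrt k$ items remain, and note that $k!/k'!\le C^k$. Lemma 3.3 improves $V_1(t)$ by a factor $C^k\varepsilon_0^{k/2}$.

In case (ii), for each $r$, replace $(f,\tau)$ by a point of a net of size $(Crk/\varepsilon_0)^C$, which doubles the tolerance. There are at most $(3r)^{k'}$ choices of the $m_i$, and each confines $(fy_i)$ to an $\ell_1$-ball of volume $(4\varepsilon_0/r^2)^{k'}/k'!$. Summed over all choices, including $r$, these volumes total at most $V_3=C^k\varepsilon_0^{k/2}/k!$. We distinguish two cases.

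- If $|f\mathbf 1|\ge1/2$, we may replace $V_2(t)$ by $C^kV_3$, and hence by the geometric mean of these two bounds.
- If $|f\mathbf 1|<1/2$, then $f$ is bounded away from the multiples of $\lambda$, so $(fy,\lambda y)$ has density at most $C$. A net for $\lambda$ and the inequality $\eta\le9d$ bound the probability by $V_3\,C^k/k!$.

Altogether $U$ is a degenerate support with probability at most $(C\varepsilon_0^{1/4})^k/k!^2$. We choose $\varepsilon_0$ so that this is at most $2^{-k}/k!^2$. There are at most $n^k/k!$ sets $U$, and each supports at most $2^k$ exchanges. It remains to note that $\sum_kn^k/k!^3\le e^{3n^{1/3}}$, that $\sum_{k>C_0n^{1/3}}(Cn)^k/k!^3\le1$ for large $C_0$, and that bounded $k$ contribute $n^{O(1)}$. ■

We fix these values of $C_0$ and $\varepsilon_0$.

## 4 The structure of large basis elements

We now prove an approximate converse of Lemma 2.3. No randomness is involved. A $2\times(d+1)$ matrix $F$ is *admissible* if it is non-negative, has rank two, and $(1,-1)\in F(Q\cup-Q)$. An exchange with support $U$ *$\delta$-fits* $F$ if, after at most $\sqrt{|U|}$ items are discarded, the others have labels whose defects with respect to some matrix $F'$ with $\|F'-F\|\le\delta$ satisfy
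$$\sum\alpha_i^+,\ \sum\beta_i^+\le1+\delta,\qquad\sum\alpha_i^-,\ \sum\beta_i^-\le\delta.\tag{2}$$

We use two facts on closed convex sets containing the origin ([16], Theorem 4.18 and Corollary 11.35). First, every sequence $Y_k$ of such sets has a subsequence that converges, in the sense of Painlevé and Kuratowski, to such a set $Y$. Second, if $Y_k\to Y$, then for every $f$ there are $f_k\to f$ with $\limsup h_{Y_k}(f_k)\le h_Y(f)$, where $h$ denotes the support function.

**Theorem 4.1** *Consider a sequence of elements of sets $\mathcal T$, for arbitrary data $y_i\in Q$, whose supports are non-degenerate and have size $k\to\infty$. There are a subsequence and an admissible $F$ such that, for every $\delta>0$, all but finitely many members of the subsequence $\delta$-fit $F$.*

*Proof.* We pass to subsequences freely, using diagonal arguments where countably many conditions are involved.

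*Step 1. The limiting group.* We may assume that the number of $z_i$ in each rational open box is bounded or tends to infinity. Let $\Gamma_0\subseteq Q\cup-Q$ be the compact set of points all of whose neighborhoods contain unboundedly many $z_i$. Outside any neighborhood of $\Gamma_0$ there are boundedly many $z_i$. Let $\Gamma$ be the closed group generated by $\Gamma_0$. It is the direct sum of a subspace $V$ and a lattice.

We may assume that the minimizing vectors $\lambda$ converge. Since $\eta\le9d$, their limit vanishes on $\Gamma$, so $\Gamma$ spans at most $d$ dimensions. The set $\Gamma_0$ meets finitely many cosets of $V$. If $\dim V\le d-2$, small neighborhoods of $\{\pm\bar p:p\in\Gamma_0\}$ have arbitrarily small shadow, and the supports eventually satisfy Definition 3.4 (i). Hence $\dim V\ge d-1$ and $\Gamma=V+\mathbb Z\gamma$, where either $\gamma=0$ or $\gamma\notin V$.

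Let $p_i\in\Gamma_0$ be nearest to $z_i$, and define the label $m_i$ by $p_i\in V+m_i\gamma$, with $m_i=0$ if $\gamma=0$. The labels are bounded. For $\rho\in\{1,\frac12,\frac13,\dots\}$ let $N=\{i:\|z_i-p_i\|\le\rho\}$, and call the items of $E=U\setminus N$ *exceptional*. Their number is bounded for each $\rho$. Let $N^*$ consist of $N$ and the $d+1$ *slack vectors* $-z_U^je_j$, which get label zero. Then $z_{N^*}=-z_E$.

For each $\rho$ we may assume the following:

- $|E|$ is constant and the exceptional vectors converge;
- $m_N$ has constant parity, and either $m_N$ is constant or $|m_N|\to\infty$;
- the zonotopes $\sum_{i\in N^*}[-1,1](z_i,m_i)$ converge to a closed symmetric convex set $\hat Y_\rho$.

For $p\in\Gamma_0\cap(V+m\gamma)$, with $m=0$ if $\gamma=0$, the set $\hat Y_\rho$ contains the line spanned by $(p,m)$. So it is invariant under $V\times\{0\}$, and under $\mathbb R(\gamma,1)$ if $\gamma\ne0$. Put $Y_\rho=\{x:(x,0)\in\hat Y_\rho\}$. As $\rho\to0$ these sets decrease to a set $Y$. For each $f$ and $\rho$ there are $f_k\to f$ and $\tau_k\to f\gamma$ with
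$$\limsup\sum_{i\in N^*}|f_kz_i-\tau_km_i|\le h_{Y_\rho}(f).\tag{3}$$
If $Y$ had no interior, the right side could be made arbitrarily small with $\|f\|_1=1$, and the supports would eventually satisfy Definition 3.4 (ii). So $Y$ contains a cube $[-r_0,r_0]^{d+1}$ with $r_0>0$.

*Step 2. Rounding.* Fix $\rho$ and an integer $m^*\equiv m_N\pmod 2$, with $m^*=0$ if $\gamma=0$. Put $w_\rho=\lim z_{N^*}-m^*\gamma$. Let $p$ be zero or the limit of an exceptional vector. We claim that
$$p+\tfrac12(w_\rho+Y_\rho)+\mathbb Z\gamma\quad\text{does not meet}\quad\pm\big((d+3)\rho\mathbf 1+\Omega\big).\tag{4}$$
It suffices to treat the points $p+x$ with $x=\frac12(w_\rho+(1-2\epsilon)y)+j\gamma$, where $y\in Y_\rho$ and $\epsilon>0$ is small. By the invariance of $\hat Y_\rho$, there are $t_i\in[\epsilon,1-\epsilon]$, for $i\in N^*$, such that $\sum t_iz_i\to x$ and the distance from $\sum t_im_i$ to $\mathbb Z$ tends to zero.

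Choose points $p^{(1)},\dots,p^{(l)}\in\Gamma_0$ and an integer $L$ so that every point of $\Gamma$ of norm at most $d+3+l$ is within $\rho$ of an integer combination of the $p^{(j)}$ with coefficients of absolute value less than $L$. This is possible because $\Gamma$ is compact modulo a lattice generated by points of $\Gamma_0$. For each $p^{(j)}$ reserve $\lceil L/\epsilon\rceil$ items converging to it. The sum $T_j$ of their coefficients $t_i$ differs by at least $L$ from both zero and their number.

Move the coefficients of the unreserved items of $N$ within $[0,1]$, keeping $\sum t_i(z_i,m_i)$ fixed, until at most $d+2$ are fractional. Let $I$ consist of the unreserved items with coefficient one and of $\lfloor T_j\rfloor$ items from the $j$th reserve. Then $\sum_Nt_iz_i-z_I$ is within $(d+2)\rho+o(1)$ of
$$u=\sum_{t_i\text{ fractional, }i\text{ unreserved}}t_ip_i+\sum_j(T_j-\lfloor T_j\rfloor)p^{(j)}.$$
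The vector $u$ lies in $V+(\sum t_im_i-m_I)\gamma$, so it is within $o(1)$ of $\Gamma$. Also $\|u\|\le d+2+l$. Changing the number of items taken from each reserve by less than $L$, we obtain a set $I$ with $\|\sum_Nt_iz_i-z_I\|\le(d+3)\rho+o(1)$.

This set contains some reserved items and omits others. If $p\ne0$, add the corresponding exceptional item to it. The slack vectors contribute the negative of a point of the box in Lemma 2.2 (ii), and that lemma gives (4).

*Step 3. Reduction to the plane.* Suppose that $Y_\rho$ contains a hyperplane $f^\perp$ with $\|f\|_1=1$. Then the set in (4) contains a slab $\{x:fx\in J\}$, where $J$ is an interval of length $r_0$. If $f$ has entries of both signs, the slab has points with all coordinates arbitrarily large. Otherwise it contains a point $t\mathbf 1$ with $|t|\ge r_0/2$. For small $\rho$ both contradict (4). So $\dim V=d-1$, and $Y_\rho/V$ is a compact planar set for small $\rho$.

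If $|m_N|\to\infty$, then $(t/m_N)(z_{N^*},m_N)\to(0,t)$ for every $t$. This puts the hyperplane $V+\mathbb R\gamma$ into $Y_\rho$. Therefore $m_N$ is constant for small $\rho$. We take $m^*=m_N$, which makes $w_\rho\in Y_\rho$.

Let $\rho\to0$ along a sequence for which $w_\rho$ converges modulo $V$ to some $w\in Y$. The set $W=\frac12(w+Y)$ is $V$-invariant, has interior and contains the origin. By (4), $W+\mathbb Z\gamma$ misses $\pm\Omega$. So does $W+p$ for every limit $p$ of an exceptional vector, since an item stays exceptional when $\rho$ decreases.

In particular, the image of $\Omega$ in the plane $\mathbb R^{d+1}/V$ is an open cone of angle less than $\pi$. Choose $F$ with kernel $V$ and $F(\Omega)=(0,\infty)^2$. Then $F\ge0$. A planar convex body missing $\pm(0,\infty)^2$ lies in the quadrant $Q_1=(-\infty,0]\times[0,\infty)$ or in $-Q_1$, because its interior is connected. Interchanging the rows if necessary, we have $F(W)\subseteq Q_1$. Since $0\in W$, this means that
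$$-f_1w=h_Y(f_1)>0,\qquad f_2w=h_Y(f_2)>0.\tag{5}$$

*Step 4. The scale.* If $\gamma\ne0$, change the signs of $\gamma$ and of the labels if necessary so that $F\gamma\notin Q_1$, and put $p=\gamma$. If $\gamma=0$, then $w_\rho=-\lim z_E$, so by (5) some exceptional vector has a limit $p$ with $f_1p>0$. In both cases $F(W+p)\subseteq-Q_1$. Hence $h_Y(f_1)\le f_1p$ and $h_Y(f_2)\le-f_2p$.

Rescale the rows so that $Fp=(1,-1)$. Then both numbers in (5) are at most one. The matrix $F$ is admissible. For $\gamma=0$ this is clear. For $\gamma\ne0$ some point of $\Gamma_0$ is mapped to $(m,-m)$ with $m\ne0$, and we divide that point by $m$.

Apply (3) to $f_1$. If $\gamma\ne0$, then $\tau_k\to1$ and we put $f_1'=f_k/\tau_k$. Otherwise we put $f_1'=f_k$. The defects $\alpha_i=m_i-f_1'z_i$ satisfy
$$\limsup\sum_{N^*}|\alpha_i|\le h_{Y_\rho}(f_1),\qquad\lim\sum_{N^*}\alpha_i=-f_1w_\rho.$$
By (5), both right sides tend to $h_Y(f_1)\le1$ as $\rho\to0$. For a given $\delta$, a small $\rho$ and large $k$, this yields the bounds on the $\alpha_i$ in (2). The $\beta_i$ are treated in the same way. Omitting the slack vectors only decreases the sums in (2). ■

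**Corollary 4.2** *Assign a number $\delta(F)>0$ to each admissible $F$. There are finitely many admissible matrices $F_j$ such that every element of $\mathcal T$ with a sufficiently large non-degenerate support $\delta(F_j)$-fits one of them.*

*Proof.* Countably many of the open balls with center $F$ and radius $\delta(F)/2$ cover the admissible matrices. Let $F_1,F_2,\dots$ be their centers. If the corollary fails, then for each $J$ some element with a non-degenerate support of size at least $J$ fits none of $F_1,\dots,F_J$. Theorem 4.1 applied to this sequence gives a matrix in one of the balls, say the $j$th. Then infinitely many members $\delta(F_j)$-fit $F_j$, a contradiction. ■

## 5 An extremal problem for the cube

For $F$ of rank two, the image of Lebesgue measure on $Q\cup-Q$ has density
$$G_F(u)=\mathrm{vol}_{d-1}\big((Q\cup-Q)\cap F^{-1}u\big)\big/\sqrt{\det FF^{T}},$$
where $\mathrm{vol}_0$ counts points. By compactness and Fatou's lemma, $G_F(u)$ is upper semicontinuous in the pair $(F,u)$. Put $\kappa(F)=\sum_{m\in\mathbb Z}G_F(m,-m)$.

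**Proposition 5.1** *Every admissible $F$ satisfies $\kappa(F)\le\kappa_d$.*

*Proof.* For $y=(c,-a)$ write $f_1y=p_0c-p\cdot a$ and $f_2y=q_0c-q\cdot a$. Interchanging the rows if necessary, we have $Fy=(1,-1)$ for some $y\in Q$. In particular $p_0\ge1$. Put
$$s=p_0+q_0,\qquad\lambda=(p+q)/s,\qquad\theta=(p_0q-q_0p)/s.$$
The equation $Fy=(m,-m)$ is equivalent to $c=\lambda\cdot a$ and $\theta\cdot a=m$. Hence $L=\|\theta^+\|_1\ge1$. The contribution of $Q$ to $G_F(m,-m)$ is
$$\mathrm{vol}_{d-1}\{a\in[0,1]^d:\theta\cdot a=m,\ \lambda\cdot a\le1\}\big/(s\|\theta\|_2).$$
Since $\theta^+\le p_0\lambda$ and $\theta^-\le q_0\lambda$, the condition $\lambda\cdot a\le1$ implies $\theta^+\!\cdot a/p_0+\theta^-\!\cdot a/q_0\le1$. The second term is omitted if $q_0=0$, in which case $\theta^-=0$.

For $d=1$ the contributing $m$ form an interval $[-J,J]$ with $1\le J\le\min\{L,s\}$. So $\kappa(F)=(2J+1)/(sL)\le3$.

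Let $d\ge2$, and put $g=g_{\theta^+}$ and $H=\max\{2,H_d\}$. The density $g$ is symmetric and unimodal on $[0,L]$, and $xg(x)\le H$. Condition on the coordinates of $a$ outside the support of $\theta^+$, and let $v$ be the fractional part of $\theta^-\!\cdot a$. If any value of $\theta^+\!\cdot a$ contributes, all such values lie among $v,v+1,\dots,v+J$, where
$$v+J\le L,\qquad\frac{v+J}{p_0}+\frac v{q_0}\le1.$$
By the Cauchy–Schwarz inequality, $s\ge(\sqrt{v+J}+\sqrt v)^2$. Since $Q$ and $-Q$ contribute equally to $\kappa(F)$, it suffices to show that $\Sigma:=\sum_{j=0}^Jg(v+j)\le sH$.

*The case $J=0$.* Here $\Sigma=g(v)=g(L-v)\le H/\max\{v,1-v\}$. If $v\ge\frac12$, then $s\ge4v\ge2$. If $v<\frac12$, then $s\ge p_0^2/(p_0-v)\ge1/(1-v)$. Either bound suffices.

*The case $J\ge2$.* Unimodality gives $\Sigma\le1+g(L/2)\le1+H$, and $s\ge2$.

*The case $J=1$.* Now $s\ge1+2\sqrt v+2v$. Both $g(v)=g(L-v)$ and $g(1+v)$ are at most $H$, and by unimodality the smaller is at most one. So $\Sigma\le\frac32H$, which suffices for $v\ge\frac1{16}$.

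Let $v<\frac1{16}$. As $g\ge g(v)$ on $[v,L-v]$, we have $g(v)\le1/(1-v)\le1+2v$. We may assume $\Sigma>2s$, so that $g(1+v)>1+4\sqrt v$. The largest entry $\theta_{\max}$ of $\theta^+$ satisfies $g\le1/\theta_{\max}$, whence $L-\theta_{\max}>2\sqrt v$. Split the entries of $\theta^+$ into two groups with sums
$$L_1\ge L_2\ge\min\{L/3,\ L-\theta_{\max}\}>\tfrac43\sqrt v.$$
This writes $\theta^+\!\cdot a$ as $X_1+X_2$, with independent $X_i$ that are symmetric and unimodal on $[0,L_i]$. On $[0,v]$ the density of $X_1$ is at most $1/(L_1-2v)\le\frac83$, and $\Pr(X_2\le v)\le v/L_2$. Therefore $g(v)\le2\sqrt v$, and $\Sigma\le H+2\sqrt v\le sH$. ■

Let $\sigma_d=g_{\mathbf 1}(d/2)=\frac1\pi\int_{-\infty}^\infty(\frac{\sin t}t)^d\,dt$.

**Proposition 5.2** *We have $d\sigma_d\le2H_d\le d\sigma_d+1$. Consequently $\kappa_d=4$ for $2\le d\le5$, $\kappa_d>4$ for $d\ge9$, and $\kappa_d=\sqrt{6d/\pi}+O(1)$.*

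*Proof.* The lower bound comes from $\theta=\mathbf 1$ and $x=d/2$. For the upper bound we use an argument of Aliev [1]. By Busemann's theorem [5], the function $\|\theta\|_2/\mathrm{vol}_{d-1}([-\frac12,\frac12]^d\cap\theta^\perp)$ is a norm. It equals $1/\max g_\theta$ for $\theta\ge0$. Averaging over permutations of the coordinates gives $L\max g_\theta\le d\sigma_d$, where $L=\|\theta\|_1$. By symmetry and unimodality, $(x-L/2)g_\theta(x)\le\frac12$. Hence $2xg_\theta(x)\le d\sigma_d+1$.

The rest follows because $H_d$ is nondecreasing, $5\sigma_5=\frac{575}{192}<3$, $9\sigma_9=\frac{9\cdot259723}{573440}>4$, and $\sigma_d=\sqrt{6/(\pi d)}\,(1+O(1/d))$ by Laplace's method. ■

## 6 The size of the truncated Gröbner basis

Put $Z=\frac34\zeta(3)=\sum_{j\ge1}(-1)^{j-1}j^{-3}$. Termwise integration over the positive quadrant gives
$$\iint\log(1+e^{-x-x'})\,dx\,dx'=\iint\frac{x\,dx\,dx'}{1+e^{x+x'}}=Z.\tag{6}$$

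**Lemma 6.1** *For every $b$ and $\epsilon>0$, we have $\log|\mathcal T|\le(3(Z\kappa_d)^{1/3}+\epsilon)n^{1/3}$ w.h.p., and $\log\mathbb E|\mathcal T|\le(3\kappa_d^{1/3}+\epsilon)n^{1/3}$ for large $n$.*

*Proof.* Since $Z\kappa_d>1$, the elements counted in Proposition 3.5 are negligible in expectation, and by Markov's inequality also w.h.p. By Corollary 4.2 it suffices to fix an admissible $F$ and to prove both bounds, for some $\delta=\delta(F)>0$, for the exchanges of size at most $C_0n^{1/3}$ that $\delta$-fit $F$. Their discarded items can be chosen in $e^{o(n^{1/3})}$ ways.

Let $\chi(x)=x^++x^-/\sqrt\delta$. Replace $F'$ by a point of a net of mesh $n^{-2}$ and size $n^{O(1)}$. By (2), the remaining items satisfy $\sum(\chi(\alpha_i)+\chi(\beta_i))\le2+5\sqrt\delta$. Their labels are bounded in terms of $F$, so only finitely many types occur.

Let $s$ be of order $n^{1/3}$. For an item $i$ and a type $t$, put $w_{it}=e^{-s\chi(\alpha)-s\chi(\beta)}$, where $\alpha,\beta$ are the corresponding defects. For each $F'$ in the net, the number of choices for the remaining signed items is at most
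$$e^{(2+5\sqrt\delta)s}\prod_{i=1}^n\Big(1+\sum_tw_{it}\Big).\tag{7}$$
The map $\chi$ sends Lebesgue measure to $1+\sqrt\delta$ times Lebesgue measure on the positive axis. Let $\kappa>\kappa_d$. By (6), upper semicontinuity and Proposition 5.1, for small $\delta$ and large $n$ we have
$$\mathbb E\sum_tw_{it}\le\kappa/s^2,\qquad\mathbb E\sum_t\log(1+w_{it})\le Z\kappa/s^2,$$
uniformly in $F'$. Thus the expectation of (7) is at most $\exp((2+5\sqrt\delta)s+\kappa n/s^2)$. The choice $s=(\kappa n)^{1/3}$ gives the bound on the mean.

The logarithm of the product in (7) is at most $\sum_i\sum_t\log(1+w_{it})$, a sum of $n$ independent bounded non-negative terms. By Chernoff's inequality it exceeds $Z\kappa n/s^2+\delta s$ with probability exponentially small in $n^{1/3}$. A union bound over the net and the choice $s=(Z\kappa n)^{1/3}$ give the other bound. In both cases we take $\kappa$ close to $\kappa_d$ and $\delta$ small. ■

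**Lemma 6.2** *Let $\min_jb_j/n^{1/3}\to\infty$ and $\epsilon>0$. Then $\log|\mathcal T|\ge(3(Z\kappa_d)^{1/3}-\epsilon)n^{1/3}$ w.h.p., and $\log\mathbb E|\mathcal T|\ge(3\kappa_d^{1/3}-\epsilon)n^{1/3}$ for large $n$.*

*Proof.* Take a matrix $F$ and its types from Example 2.4, with total intensity $\kappa$ close to $\kappa_d$. Let $s$ be a constant multiple of $n^{1/3}$, and let $R$ be a large constant. Call an item *eligible* if $(s\alpha,s\beta)\in[1/R,R]^2$ for one of the types. For large $n$ this type is unique. Given a constant $a^*<1$, call a set $N$ of eligible items *good* if
$$|N|=O(s),\qquad|m_N|+\|z_N\|=o(s),\qquad\alpha_N=a^*+o(1),\qquad\beta_N=a^*+o(1),$$
with error terms fixed in advance. We first show that w.h.p. every good set extends to an element of $\mathcal T$ by the addition of items that are not eligible. Distinct good sets then give distinct elements.

*Completion.* Let $V=\ker F$. Choose $y^*$ with $Fy^*=(1,-1)$, and $r>0$ such that $Q$ contains the ball of radius $2r$ about $y^*$. For a small $\sigma>0$ choose $z^*$ with $Fz^*=(1-a^*-\sigma)(1,-1)$. We can arrange that its coordinates are positive where only $f_1$ is nonzero, negative where only $f_2$ is nonzero, and zero where both are nonzero.

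Call an item *spare* if $(s\alpha,s\beta)\in(R,2R]^2$ for the type $(+,1)$ or $(-,-1)$. The following two statements hold w.h.p., by Chernoff's inequality and a union bound over a grid.

- Every ball of radius $r/100$, centered on $y^*+V$ within distance $r$ of $y^*$, contains at least a fixed positive multiple of $s$ spare items of each type.
- Every open box in $Q$ with side $n^{-1/2}$ in coordinate $0$, and side $1/\log n$ in the others, contains an item.

Given a good set, add $|m_N|$ spare items to make the label sum zero. Let $z$ be the current signed sum and $u=z^*-y^*-z$. As long as the label sum is zero and $o(s)$ spare items have been added, we have $Fu=(-\sigma,\sigma)+o(1)$. So $u$ is within $r/100$ of $V$ if $\sigma$ is small. While $\|u\|>r$, add two spare items of opposite types whose signed sum is within $r/10$ of $ru/(2\|u\|)$. Each pair lowers $\|u\|$ by at least $2r/5$, so $o(s)$ pairs suffice.

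Finally add, with type $(+,1)$, an item $y=y^*+u+o(1)$ such that $0<y^0-(y^*+u)^0<n^{-1/2}$. Its defects are $\sigma+o(1)$. Now $m_U=1$, $z_U=z^*+o(1)$, and all defects are at least $1/(Rs)$. In case (b) of Example 2.4 we also have $0<z_U^0<n^{-1/2}$. Since $|U|=O(n^{1/3})$, the bound $b'\le b$ holds, and Lemma 2.3 applies.

*The typical count.* Let $s^3=(1+\epsilon')Z\kappa n$ with $\epsilon'>0$ small. Form a random set $N$ by selecting each eligible item independently with probability $1/(1+e^{s\alpha+s\beta})$. Each of the quantities
$$|N|,\quad m_N,\quad z_N,\quad s\alpha_N,\quad s\beta_N,\quad-\log\Pr(N\mid\text{data})$$
is a sum of $n$ independent bounded terms, each nonzero with probability $O(s/n)$. So each is w.h.p. within $o(s)$ of its mean.

The means of $m_N$ and $z_N$ are $o(s)$. Indeed, opposite types cancel, because the sections of $Q$ vary continuously near a section through an interior point. The unpaired type in case (a) has label zero and $z=o(1)$.

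By (6), $\alpha_N$ and $\beta_N$ tend to a constant $a^*<1/(1+\epsilon')$. A coin with probability $1/(1+e^x)$ has entropy $\log(1+e^{-x})+x/(1+e^x)$. So by (6) again, $-\log\Pr(N\mid\text{data})=(h_R+o(1))s$ w.h.p., where $h_R\to3/(1+\epsilon')$ as $R\to\infty$.

Hence w.h.p. the data are such that the good sets of conditional probability at most $e^{-(h_R-o(1))s}$ have total conditional probability at least $\frac12$. There are then at least $\frac12e^{(h_R-o(1))s}$ good sets. This proves the first bound.

*The mean.* Let $s^3=(1+\epsilon')\kappa n$. Put the measure with density $ne^{-s\alpha-s\beta}$ on the eligible part of $Q$. Let $\Lambda$ be its mass and $k=\lfloor\Lambda\rfloor$. As above, $k$ independent points from the normalized measure form a good set w.h.p., for a constant $a^*<1$. Changing back to the uniform measure, we find that the expected number of good $k$-sets is
$$\binom nk\Big(\frac\Lambda n\Big)^ke^{2a^*s+o(s)}=e^{\Lambda+2a^*s+o(s)}.$$
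Both $a^*$ and $\lim\Lambda/s$ tend to $1/(1+\epsilon')$ as $R\to\infty$. Given a good set, the other $n-k$ items complete it w.h.p. This proves the second bound. ■

**Theorem 6.3** *Fix $d\ge1$. Let the entries of $A\in\mathbb N^{d\times n}$ and $c\in\mathbb N^n$ be independent and uniform in $\{1,\dots,M\}$, where $M\ge10^n$. Let $b\in\mathbb N^d$ be deterministic with $\min_jb_j/(Mn^{1/3})\to\infty$. Then, as $n\to\infty$,*
$$\frac{\log|T_c(b,\mathbf 1)|}{n^{1/3}}\to3\big(\tfrac34\zeta(3)\kappa_d\big)^{1/3}\ \text{ in probability},\qquad\frac{\log\mathbb E\,|T_c(b,\mathbf 1)|}{n^{1/3}}\to3\kappa_d^{1/3}.$$

*Proof.* By Lemmas 6.1 and 6.2, both limits hold for $\mathcal T$ with real data and right hand side $b/M$. Generate the integer data by multiplying the real data by $M$ and rounding up. The conditions of Lemma 2.1 depend on the signs of $O(3^n)$ nonconstant affine forms in the real data, with coefficients $0,\pm1$. Each is within $n/M$ of zero with probability at most $2n/M$. So $\mathcal T$ and $T_c(b,\mathbf 1)$ coincide with probability $1-O(n3^n/M)$, however ties in $c$ are broken. Both sets have at most $3^n$ elements, so their expected sizes differ by $O(n9^n/M)=o(1)$. ■

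Proposition 5.2 gives the following rounded values for the two limits.

| $d$ | $\kappa_d$ | typical size | expected size |
|---|---|---|---|
| $1$ | $3$ | $4.18$ | $4.33$ |
| $2,3,4,5$ | $4$ | $4.60$ | $4.76$ |
| $d\to\infty$ | $\sim1.38\,d^{1/2}$ | $\sim3.23\,d^{1/6}$ | $\sim3.34\,d^{1/6}$ |

We have not evaluated $H_d$ in closed form. For $d\ge6$, Proposition 5.2 determines $\kappa_d$ to within an additive error of one.
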